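# A Short Proof of Global Asymptotic Normality in Random Object Mediation Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference in the random object mediation framework of Tan, Li and Xue (2026) rests on a Hilbert-space central limit theorem for a regularized regression operator. We give a short proof of this theorem. Given the exposures, the estimation error is a bias plus a weighted sum of independent residuals, and a one-line identity determines the variance of that sum. The proof needs no eigenvalue decay and dispenses with one of the original tuning conditions. It also shows that the original normalization needs a correction: the variance functional must be evaluated at the centered feature. We characterize when the uncentered version is valid and give an example where it fails. The limit laws for the natural direct and indirect effects follow from the same expansion.

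## 1 Introduction

Mediation analysis separates the effect of an exposure into a part carried by a mediator and a part that bypasses it. Tan, Li and Xue (2026), henceforth TLX, extend this analysis to variables in metric spaces. They embed the variables in Hilbert spaces and fit two weak conditional means (Li and Song, 2022) by Tikhonov regularization. Their main result, Theorem 2, is the asymptotic normality of the fitted mediator regression as a Hilbert-valued random element. Their Corollary 1 and Theorem 3 carry it over to the outcome regression and the causal effects.

Limit theorems of this kind have been approached in several ways. Cardot, Mas and Sarda (2007) use spectral perturbation theory for functional linear regression, and Crambes and Mas (2013) treat functional responses. The closest precursor of TLX is Sang and Li (2022), who expand the estimated operator, bound the remainders using eigenvalue decay, and apply a martingale central limit theorem to a term assumed to dominate. Closest in method to the present paper are Tuo and Zou (2024), who condition on the design and verify Lindeberg's condition for scalar responses and Sobolev kernels. The proofs of TLX are in a supplement that we have not seen, but their tuning conditions contain the same exponent as the remainder bound in Theorem 4.5 of Sang and Li (2022).

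Our contributions are as follows.

- **A proof without a linearization step.** We keep the empirical inverse in the noise term and identify the variance of its weights through identity (S4). The other inputs are a variance bound for sample means and Lindeberg's theorem.
- **Weaker conditions.** The polynomial eigenvalue decay is removed, together with the tuning condition that involves it. At points of typical variance, that condition leaves no admissible tuning sequence (Remark 2).
- **The correct normalization.** As printed, Theorem 2 of TLX omits a centering and can fail (Example 1). We prove the centered statement, and we prove the printed statement in every case in which it is true (Corollary 1).

Several ingredients are borrowed. The split into noise and bias follows Sang and Li (2022, Lemma 4.2). Bounding the covariance error along a single regularized direction is standard in learning theory (Smale and Zhou, 2007; Caponnetto and De Vito, 2007). The central limit theorem for weighted sums is a Hilbert-space form of a classical result (Hájek and Šidák, 1967).

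Section 2 sets out the models, Section 3 the estimators, and Section 4 the results. Section 5 concludes. Complete proofs are in the Supplementary Material that follows it.

## 2 Framework and Assumptions

We write $a_n\succ b_n$, or $b_n\prec a_n$, if $b_n/a_n\to0$, and $a_n\succeq b_n$ if $b_n=O(a_n)$. We read the conditions of TLX in this usual sense. Their paragraph on notation reverses the symbols, which would make their conditions $\epsilon\prec1$ and $\epsilon\succ n^{-1/2}$ contradictory. All Hilbert spaces are real and separable, operators carry the operator norm, and $(a\otimes b)f=\langle b,f\rangle a$.

Let $X$ be the exposure, $M$ the mediator, and $V\in\mathcal H$ the embedded outcome. Kernels $\kappa_X,\kappa_M$ generate reproducing kernel Hilbert spaces $\mathcal X,\mathcal M$ with measurable feature maps $\tau_X,\tau_M$. For $Z=(X,M)$, the additive kernel $\kappa_Z=\kappa_X+\kappa_M$ has feature map $\tau_Z(x,m)=\tau_X(x)+\tau_M(m)$ in the orthogonal sum $\mathcal Z=\mathcal X\oplus\mathcal M$.

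Write $\mu_X,\mu_M,\mu_Z$ for the mean features and $\Sigma_{XX},\Sigma_{XM},\dots$ for the covariance operators. With $\dagger$ denoting the Moore–Penrose inverse, the regression operators are $R_{MX}=(\Sigma_{XX}^\dagger\Sigma_{XM})^*$ and $R_{VZ}=(\Sigma_{ZZ}^\dagger\Sigma_{ZV})^*$. The weak conditional means are

$$
\Phi(x)=\mu_M+R_{MX}\{\tau_X(x)-\mu_X\},\qquad \Lambda(z)=\mathbb EV+R_{VZ}\{\tau_Z(z)-\mu_Z\}.
$$

The regularization parameters $\epsilon,\tilde\epsilon$ are nonrandom positive sequences.

**Assumption 1 (Mediator model).** The kernel $\kappa_X$ is bounded. We have $\tau_M(M)=\Phi(X)+U$, where $U$ is centered, independent of $X$, and $\mathbb E\|U\|^2<\infty$. Moreover, $R_{MX}=S\Sigma_{XX}^{\eta}$ for a bounded operator $S$ and some $\eta\in(0,1]$, and $n^{-1/2}\prec\epsilon\prec1$.

**Assumption 2 (Outcome model).** The kernel $\kappa_Z$ is bounded. We have $V=\Lambda(Z)+W$, where $W$ is centered, independent of $Z$, and $\mathbb E\|W\|^2<\infty$. Moreover, $R_{VZ}=\tilde S\Sigma_{ZZ}^{\tilde\eta}$ for a bounded operator $\tilde S$ and some $\tilde\eta\in(0,1]$, and $n^{-1/2}\prec\tilde\epsilon\prec1$.

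**Remark 1.** Assumption 1 is contained in the hypotheses of Theorem 2 of TLX; see their Assumptions 7, 10 and 11, and take $S=S_{XM}^*$. Assumption 2 is likewise contained in the hypotheses of their Corollary 1, once we check that $\mathbb E[V\mid Z]=\Lambda(Z)$. Their Assumptions 4, 6 and 7 give $\mathbb E[V\mid Z]=\mathbb EV+B\{\tau_Z(Z)-\mu_Z\}$ for a bounded operator $B$. Hence $B\Sigma_{ZZ}=\Sigma_{VZ}=R_{VZ}\Sigma_{ZZ}$. So $B$ and $R_{VZ}$ agree on the closed range of $\Sigma_{ZZ}$, which contains $\tau_Z(Z)-\mu_Z$ almost surely.

For exposure levels $x,x^*$, put $\Delta=\tau_X(x)-\tau_X(x^*)$. The natural direct and indirect effects are

$$
\mathrm{NDE}=R_{VZ}\Delta,\qquad \mathrm{NIE}=R_{VZ}R_{MX}\Delta .
$$

These are the operator expressions in Section 3.2 of TLX, and $\Lambda(x,m)$ is the function they write as $\Psi(m)+\boldsymbol\gamma(x)$. We take them as the estimands. Their interpretation through potential outcomes is a separate identification question, which no proof below uses.

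## 3 Estimation

Given $n$ independent copies of $(X,M,V)$, let $\hat\mu_X,\hat\Sigma_{XX},\dots$ be the sample means and the sample covariance operators with divisor $n$. Define

$$
\hat R_{MX}=\hat\Sigma_{MX}(\hat\Sigma_{XX}+\epsilon I)^{-1},\qquad \hat R_{VZ}=\hat\Sigma_{VZ}(\hat\Sigma_{ZZ}+\tilde\epsilon I)^{-1}.
$$

Substituting these operators and the sample means into Section 2 gives $\hat\Phi$, $\hat\Lambda$, $\widehat{\mathrm{NDE}}$ and $\widehat{\mathrm{NIE}}$. For instance,

$$
\hat\Phi(x)=\hat\mu_M+\hat R_{MX}\{\tau_X(x)-\hat\mu_X\}.
$$

If $(\lambda_j,\varphi_j)$ are the eigenpairs of $\Sigma_{XX}$, the variance functional of TLX is

$$
\vartheta_n^X[g]=\sum_j\frac{\lambda_j\langle\varphi_j,g\rangle^2}{(\lambda_j+\epsilon)^2}=\big\|\Sigma_{XX}^{1/2}(\Sigma_{XX}+\epsilon I)^{-1}g\big\|^2 .
$$

Define $\vartheta_n^Z$ in the same way from $\Sigma_{ZZ}$ and $\tilde\epsilon$. These functionals correspond to the operator estimators above, which are also the form studied in the asymptotic theory of Sang and Li (2022). The Gram-matrix recipe of TLX regularizes a second time when solving for coordinates, and we do not analyze that numerical variant.

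## 4 Asymptotic Properties

### 4.1 Asymptotic Normality

Let $\mathcal G_U$ and $\mathcal G_W$ be centered Gaussian elements with covariances $\Sigma_U=\mathbb E[U\otimes U]$ and $\Sigma_W=\mathbb E[W\otimes W]$.

**Theorem 1.** *Under Assumption 1, for every fixed $g\in\mathcal X$ there are random elements $G_n\xrightarrow{\mathcal D}\mathcal G_U$ in $\mathcal M$ such that*

$$
(\hat R_{MX}-R_{MX})g=n^{-1/2}\vartheta_n^X[g]^{1/2}\,G_n+O_P(\epsilon^\eta).\tag{1}
$$

*For $x_0$ any exposure level and $g=\tau_X(x_0)-\mu_X$, the same expansion holds for $\hat\Phi(x_0)-\Phi(x_0)$. In particular, if $n^{-1/2}\vartheta_n^X[\tau_X(x_0)-\mu_X]^{1/2}\succ\epsilon^\eta$, then*

$$
\sqrt n\,\vartheta_n^X[\tau_X(x_0)-\mu_X]^{-1/2}\{\hat\Phi(x_0)-\Phi(x_0)\}\xrightarrow{\mathcal D}\mathcal G_U .
$$

Theorem 2 of TLX is stated with the uncentered feature. In addition to Assumption 1 and their other model assumptions, it requires $\lambda_j\asymp j^{-\alpha}$ with $\alpha>1$, and

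$$
\epsilon\succeq n^{-1/\{\eta+(3\alpha+1)/(2\alpha)\}},\tag{2}
$$

$$
n^{-1/2}\vartheta_n^X[\tau_X(x_0)]^{1/2}\succ\epsilon^\eta.\tag{3}
$$

Its conclusion is that

$$
T_n:=\sqrt n\,\vartheta_n^X[\tau_X(x_0)]^{-1/2}\{\hat\Phi(x_0)-\Phi(x_0)\}\xrightarrow{\mathcal D}\mathcal G_U .
$$

The next result settles this version without using eigenvalue decay or (2).

**Corollary 1.** *Suppose Assumption 1 and (3) hold, and let $r_n^2=\vartheta_n^X[\tau_X(x_0)-\mu_X]/\vartheta_n^X[\tau_X(x_0)]$, with $r_n\ge0$.*

*(i) We have $\sqrt n\,\vartheta_n^X[\tau_X(x_0)]^{-1/2}(\hat R_{MX}-R_{MX})\tau_X(x_0)\xrightarrow{\mathcal D}\mathcal G_U$.*

*(ii) If $r_n\to1$, then $T_n\xrightarrow{\mathcal D}\mathcal G_U$. When $\Sigma_U\ne0$, the converse also holds.*

By part (i), the printed statement is correct if $\Phi$ and $\hat\Phi$ are read as linear operators acting on $\tau_X(x_0)$. With the intercept included, part (ii) applies. Since $\vartheta_n^X[\cdot]^{1/2}$ is a seminorm, $r_n\to1$ whenever $\vartheta_n^X[\mu_X]\prec\vartheta_n^X[\tau_X(x_0)]$, and in particular when $\mu_X=0$. The hypotheses of TLX do not imply $r_n\to1$.

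**Example 1 (The centering is needed).** Let $M,\sigma_1,\sigma_2,\dots$ be independent uniform signs, and let $V$ be an independent standard normal variable. Take $\kappa_M(m,m')=mm'$. Let the exposure space be the closed ball of radius 2 in $\ell^2$, and set

$$
X=(\sigma_j/j)_{j\ge1},\qquad x_0=v=(j^{-2/3})_{j\ge1}.
$$

For $c\in\{0,1\}$, use the bounded continuous kernel $\kappa_X(x,x')=\langle x+cv,x'+cv\rangle$. Then $\mathcal X\cong\ell^2$, $\tau_X(x)=x+cv$, $\mu_X=cv$ and $\lambda_j=j^{-2}$. The eigenvalues of $\Sigma_{ZZ}$ are $1,1,\frac14,\frac19,\dots$.

All regression operators vanish, $U=M$ and $W=V$. Thus Assumptions 1–12 of TLX hold with $\eta=\tilde\eta=1$ and $\alpha=\tilde\alpha=2$, taking $V_I=V$ and $V_D=0$ in their decomposition.

Choose $\epsilon=\tilde\epsilon=n^{-4/11}$. Then $\epsilon\succ n^{-1/2}$ and (2) holds. Condition (3) holds for both kernels because

$$
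\vartheta_n^X[v]\ge\frac14\sum_{j\le\epsilon^{-1/2}}j^{2/3}\succeq\epsilon^{-5/6}\succ\epsilon^{-3/4}=n\epsilon^2 .
$$

The two kernels have the same centered features, so they give the same $\hat\Phi$ and $\Phi$. However, $\vartheta_n^X[\tau_X(x_0)]=(1+c)^2\vartheta_n^X[v]$. By Theorem 1, $T_n$ converges to $N(0,1)$ when $c=0$ and to $N(0,1/4)$ when $c=1$. The printed conclusion is $N(0,1)$ in both cases.

**Remark 2.** Removing (2) matters. If $\lambda_j\asymp j^{-\alpha}$, the average of $\vartheta_n^X[\tau_X(x_0)-\mu_X]$ over the exposure distribution is $\sum_j\lambda_j^2/(\lambda_j+\epsilon)^2\asymp\epsilon^{-1/\alpha}$. At a point where the functional has this order, and with $\eta=1$, Theorem 1 gives normality for

$$
n^{-1/2}\prec\epsilon\prec n^{-\alpha/(2\alpha+1)}.
$$

Condition (2) reads $\epsilon\succeq n^{-2\alpha/(5\alpha+1)}$, which excludes this whole range because $\alpha>1$.

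The outcome regression has the same form as the mediator regression, so the counterpart of Corollary 1 of TLX is immediate.

**Corollary 2.** *Under Assumption 2, Theorem 1 and Corollary 1 hold with $(X,\mathcal M,R_{MX},\Phi,U,\epsilon,\eta)$ replaced by $(Z,\mathcal H,R_{VZ},\Lambda,W,\tilde\epsilon,\tilde\eta)$, and with $x_0$ replaced by $z_0=(x_0,m_0)$.*

### 4.2 Direct and Indirect Effects

The mean feature cancels in the contrast $\Delta$, so the centering issue does not arise for the causal effects. Define

$$
\theta_n=n^{-1}\vartheta_n^X[\Delta],\qquad \tilde\theta_n=n^{-1}\vartheta_n^Z[R_{MX}\Delta],\qquad s_n=(\theta_n+\tilde\theta_n)^{1/2}.
$$

**Theorem 2.** *(i) Under Assumption 2, if $n^{-1/2}\vartheta_n^Z[\Delta]^{1/2}\succ\tilde\epsilon^{\tilde\eta}$, then*

$$
\sqrt n\,\vartheta_n^Z[\Delta]^{-1/2}(\widehat{\mathrm{NDE}}-\mathrm{NDE})\xrightarrow{\mathcal D}\mathcal G_W .
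$$

*(ii) Under Assumptions 1 and 2, if $s_n\succ\epsilon^\eta+\tilde\epsilon^{\tilde\eta}$ and $\tilde\theta_n/s_n^2\to p\in[0,1]$, then*

$$
s_n^{-1}(\widehat{\mathrm{NIE}}-\mathrm{NIE})\xrightarrow{\mathcal D}\mathcal N\big(0,\ p\,\Sigma_W+(1-p)R_{VZ}\Sigma_UR_{VZ}^*\big).
$$

The cases $p=1$ and $p=0$ give the two limits in Theorem 3 of TLX, and their bias conditions imply ours.

**Remark 3.** We distinguish the regimes by the variance ratio. TLX distinguish them by an inequality between the smoothness and decay exponents, which we neither use nor derive. No case of their theorem is lost, because its printed tuning conditions cannot hold together. Indeed, their requirement $\tilde\epsilon\succeq n^{-1/\{2\tilde\eta+(3\tilde\alpha+1)/(2\tilde\alpha)\}}$ and the bias condition in (i) give

$$
\vartheta_n^Z[\Delta]\succ n\tilde\epsilon^{2\tilde\eta}\succeq\tilde\epsilon^{-3/2},
$$

whereas $\vartheta_n^Z[\Delta]\le\|\Delta\|^2/(4\tilde\epsilon)$ always. Our Theorem 2 omits that requirement. Its hypotheses hold, for instance, in Example 1 with $(x,x^*)=(v,0)$.

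## 5 Conclusion

Asymptotic normality in this framework reduces to a central limit theorem for weighted sums. For a bounded kernel, the condition $\sqrt n\,\epsilon\to\infty$ makes the individual weights negligible and stabilizes their sum of squares. That sum of squares is the plug-in variance estimator of TLX, so the proof also establishes its ratio consistency without further tuning conditions.

## Supplementary Material

### S1 Two Elementary Lemmas

Bars and $\mathbb E_n$ denote sample means.

**Lemma 1.** *Let $(\zeta_i,\xi_i)$ be i.i.d. pairs of centered Hilbert-valued random elements with $\|\xi\|\le K$ and $\mathbb E\|\zeta\|^2<\infty$. Then*

$$
\mathbb E\big\|\mathbb E_n[(\zeta-\bar\zeta)\otimes(\xi-\bar\xi)]-\mathbb E[\zeta\otimes\xi]\big\|\le2K(\mathbb E\|\zeta\|^2/n)^{1/2}.
$$

*Proof.* The difference equals $(\mathbb E_n-\mathbb E)[\zeta\otimes\xi]-\bar\zeta\otimes\bar\xi$. Each of these two terms has mean squared Hilbert–Schmidt norm at most $K^2\mathbb E\|\zeta\|^2/n$. ∎

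**Lemma 2.** *Let $U_i$ be i.i.d. centered elements of a Hilbert space with $\mathbb E\|U\|^2<\infty$. Let the real weights $a_{n1},\dots,a_{nn}$ be measurable with respect to a $\sigma$-field $\mathcal F_n$ independent of $(U_1,\dots,U_n)$. Suppose $\sum_ia_{ni}^2\to1$ and $\max_i|a_{ni}|\to0$ in probability, and put $G_n=\sum_ia_{ni}U_i$. Then $\mathbb E[\psi(G_n)\mid\mathcal F_n]\to\mathbb E\psi(\mathcal G_U)$ in probability for every bounded continuous $\psi$. In particular, $G_n\xrightarrow{\mathcal D}\mathcal G_U$.*

*Proof.* First let the weights be nonrandom. Let $\Pi_k$ project onto the first $k$ vectors of an orthonormal basis. The covariance of $\Pi_kG_n$ tends to $\Pi_k\Sigma_U\Pi_k$. For every $\delta>0$, its Lindeberg sum is at most

$$
\Big(\sum_ia_{ni}^2\Big)\,\mathbb E\Big[\|U\|^2\,1\{\|U\|\max_i|a_{ni}|>\delta\}\Big]\to0 .
$$

These are the two hypotheses of the Lindeberg–Feller theorem in $\mathbb R^k$ (van der Vaart, 1998, Proposition 2.27), so $\Pi_kG_n\xrightarrow{\mathcal D}\Pi_k\mathcal G_U$.

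Put $t_k=\mathbb E\|U-\Pi_kU\|^2$, which tends to zero. We have $\mathbb E\|G_n-\Pi_kG_n\|^2=t_k\sum_ia_{ni}^2$ and $\mathbb E\|\mathcal G_U-\Pi_k\mathcal G_U\|^2=t_k$. Hence, for bounded 1-Lipschitz $\psi$,

$$
\limsup_n|\mathbb E\psi(G_n)-\mathbb E\psi(\mathcal G_U)|\le2t_k^{1/2}.
$$

Letting $k\to\infty$ gives $G_n\xrightarrow{\mathcal D}\mathcal G_U$.

For random weights, every subsequence has a further subsequence along which both conditions hold almost surely. Along it, apply the nonrandom case conditionally on $\mathcal F_n$. This proves the first assertion, and bounded convergence gives the second. ∎

### S2 Proof of Theorem 1

Write $\Sigma,\hat\Sigma,R,\hat R,\vartheta$ for $\Sigma_{XX},\hat\Sigma_{XX},R_{MX},\hat R_{MX},\vartheta_n^X[g]$. Let $\xi=\tau_X(X)-\mu_X$, so that $\|\xi\|\le K$ for a constant $K$. Put

$$
A=(\Sigma+\epsilon I)^{-1},\qquad\hat A=(\hat\Sigma+\epsilon I)^{-1},\qquad h=Ag,\qquad\hat h=\hat Ag .
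$$

Both inverses have norm at most $1/\epsilon$, and $\vartheta=\langle h,\Sigma h\rangle=\mathbb E\langle h,\xi\rangle^2$.

Let $\hat\Sigma_{UX}=\mathbb E_n[(U-\bar U)\otimes(\xi-\bar\xi)]$. Applying Lemma 1 with $\zeta=\xi$, $\zeta=U$ and $\zeta=\langle h,\xi\rangle$ gives

$$
\|\hat\Sigma-\Sigma\|+\|\hat\Sigma_{UX}\|=O_P(n^{-1/2}),\qquad\mathbb E\|(\hat\Sigma-\Sigma)h\|\le2K(\vartheta/n)^{1/2}.\tag{S1}
$$

Since $\tau_M(M)=\mu_M+R\xi+U$, we have $\hat\Sigma_{MX}=R\hat\Sigma+\hat\Sigma_{UX}$. Therefore

$$
\hat R-R=\hat\Sigma_{UX}\hat A-\epsilon R\hat A.\tag{S2}
$$

**Step 1: the bias.** Because $t^\eta\epsilon^{1-\eta}\le t+\epsilon$ for $t\ge0$, we have $\|\epsilon RA\|\le\|S\|\epsilon^\eta$. The identity $\hat A=A\{I+(\Sigma-\hat\Sigma)\hat A\}$, together with (S1) and $\sqrt n\,\epsilon\to\infty$, then yields

$$
\|\epsilon R\hat A\|\le\|S\|\epsilon^\eta\big(1+\|\hat\Sigma-\Sigma\|/\epsilon\big)=O_P(\epsilon^\eta).\tag{S3}
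$$

**Step 2: the noise.** The weights $w_i=\langle\xi_i-\bar\xi,\hat h\rangle$ depend only on the exposures and sum to zero. Thus

$$
\hat\Sigma_{UX}\hat Ag=\frac1n\sum_iw_iU_i,\qquad|w_i|\le\frac{2K\|g\|}{\epsilon},\qquad\hat\vartheta:=\frac1n\sum_iw_i^2=\langle\hat h,\hat\Sigma\hat h\rangle .
$$

Since $\hat\Sigma\hat h=g-\epsilon\hat h$ and $\Sigma h=g-\epsilon h$,

$$
\hat\vartheta-\vartheta=\langle\hat h-h,\ g-\epsilon\hat h-\epsilon h\rangle.\tag{S4}
$$

The second factor has norm at most $3\|g\|$, and the first equals $\hat A(\Sigma-\hat\Sigma)h$. By (S1),

$$
\mathbb E|\hat\vartheta-\vartheta|\le\frac{6K\|g\|\,\vartheta^{1/2}}{\sqrt n\,\epsilon}.\tag{S5}
$$

Suppose $\Sigma g\ne0$. Then $\vartheta$ is positive and increases as $\epsilon$ decreases, so it is bounded away from zero. Set $a_{ni}=w_i/(n\vartheta)^{1/2}$. The bound on $w_i$, (S5) and $\sqrt n\,\epsilon\to\infty$ give

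$$
\max_i|a_{ni}|\to0,\qquad\sum_ia_{ni}^2=\hat\vartheta/\vartheta\xrightarrow{P}1 .
$$

If instead $\Sigma g=0$, then $\vartheta=0$ and (S5) forces every $w_i$ to vanish almost surely. In that case set $a_{ni}=n^{-1/2}$.

In both cases $\hat\Sigma_{UX}\hat Ag=(\vartheta/n)^{1/2}G_n$ with $G_n=\sum_ia_{ni}U_i$. Lemma 2 with $\mathcal F_n=\sigma(X_1,\dots,X_n)$ gives $G_n\xrightarrow{\mathcal D}\mathcal G_U$. With (S2) and (S3), this proves (1).

**Step 3: the intercept.** By (S1)–(S3),

$$
\|\hat R-R\|=O_P(n^{-1/2}\epsilon^{-1}+\epsilon^\eta)=o_P(1).\tag{S6}
$$

For $g=\tau_X(x_0)-\mu_X$, the relation $\hat\mu_M=\mu_M+R\bar\xi+\bar U$ gives

$$
\hat\Phi(x_0)-\Phi(x_0)=(\hat R-R)g+\bar U-(\hat R-R)\bar\xi .
$$

The last two terms are $O_P(n^{-1/2})$. They are absorbed by the remainder in (1), because $n^{-1/2}\prec\epsilon\le\epsilon^\eta$ for large $n$. The final assertion of the theorem follows from Slutsky's theorem. ∎

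### S3 Proofs of Corollaries 1 and 2

Part (i) of Corollary 1 follows from (1) with $g=\tau_X(x_0)$ and condition (3).

For part (ii), Theorem 1 and (3) give $T_n=r_nG_n+o_P(1)$, so $r_n\to1$ suffices. Conversely, suppose $T_n\xrightarrow{\mathcal D}\mathcal G_U$, and choose $u$ with $\sigma^2=\langle u,\Sigma_Uu\rangle>0$. Along a subsequence with $r_n\to r\in[0,\infty]$, the variable $\langle T_n,u\rangle$ converges in law to $N(0,r^2\sigma^2)$ if $r<\infty$, and is not tight if $r=\infty$. Hence $r=1$.

These proofs used only Assumption 1 and the fact that the features lie in Hilbert spaces. They therefore apply to the regression of $V$ on $\tau_Z(Z)$ under Assumption 2, which proves Corollary 2. ∎

### S4 Proof of Theorem 2

Part (i) is the outcome version of (1) with $g=\Delta$.

For part (ii), write

$$
\widehat{\mathrm{NIE}}-\mathrm{NIE}=(\hat R_{VZ}-R_{VZ})R_{MX}\Delta+\hat R_{VZ}(\hat R_{MX}-R_{MX})\Delta .
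$$

Apply the outcome version of (1) to the first term and (1) itself to the second. The outcome version of (S6) allows us to replace $\hat R_{VZ}$ by $R_{VZ}$ in the second term. This gives

$$
s_n^{-1}(\widehat{\mathrm{NIE}}-\mathrm{NIE})=\sqrt p\,\tilde G_n+\sqrt{1-p}\,R_{VZ}G_n+o_P(1),
$$

where $G_n=\sum_ia_{ni}U_i\xrightarrow{\mathcal D}\mathcal G_U$ and $\tilde G_n=\sum_i\tilde a_{ni}W_i\xrightarrow{\mathcal D}\mathcal G_W$.

Both $G_n$ and the weights $\tilde a_{ni}$ are measurable with respect to $\mathcal F_n=\sigma(Z_1,\dots,Z_n)$, which is independent of the $W_i$. By Lemma 2, for bounded continuous $\chi$ and $\psi$,

$$
\mathbb E[\chi(G_n)\psi(\tilde G_n)]=\mathbb E\big[\chi(G_n)\,\mathbb E\{\psi(\tilde G_n)\mid\mathcal F_n\}\big]\to\mathbb E\chi(\mathcal G_U)\,\mathbb E\psi(\mathcal G_W).
$$

The pair $(G_n,\tilde G_n)$ is tight because its components are, and such products determine a joint law. The pair therefore converges to independent copies of $\mathcal G_U$ and $\mathcal G_W$, and the result follows. ∎

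## References

Caponnetto, A. and De Vito, E. (2007), 'Optimal rates for the regularized least-squares algorithm', *Foundations of Computational Mathematics* **7**, 331–368.

Cardot, H., Mas, A. and Sarda, P. (2007), 'CLT in functional linear regression models', *Probability Theory and Related Fields* **138**, 325–361.

Crambes, C. and Mas, A. (2013), 'Asymptotics of prediction in functional linear regression with functional outputs', *Bernoulli* **19**, 2627–2651.

Hájek, J. and Šidák, Z. (1967), *Theory of Rank Tests*, Academic Press.

Li, B. and Song, J. (2022), 'Dimension reduction for functional data based on weak conditional moments', *Annals of Statistics* **50**, 107–128.

Sang, P. and Li, B. (2022), 'Nonlinear function-on-function regression by RKHS', arXiv:2207.08211.

Smale, S. and Zhou, D.-X. (2007), 'Learning theory estimates via integral operators and their approximations', *Constructive Approximation* **26**, 153–172.

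Tan, W., Li, B. and Xue, L. (2026), 'A unified framework for nonlinear mediation analysis of random objects', arXiv:2603.29058.

Tuo, R. and Zou, L. (2024), 'Asymptotic theory for linear functionals of kernel ridge regression', arXiv:2403.04248.

van der Vaart, A. W. (1998), *Asymptotic Statistics*, Cambridge University Press.
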